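\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\adpo}{\ensuremath{\mathtt{ADPO}}\xspace}
\newcommand{\adpoplus}{\ensuremath{\mathtt{ADPO}^+}\xspace}

\title{Selection Bias in Active Direct Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active direct preference optimization (DPO) chooses $n$ out of $N$ comparisons by a greedy D-optimal design and uses each of them at most once. \citet{kveton25} state a maximum logit error of $\tilde O(d\sqrt{\kappa/n})$ for their online algorithm \adpo and their offline algorithm \adpoplus, where $d$ is the number of features and $\kappa$ is a diversity constant. They also remark that $d$ can be improved to $\sqrt{d\log N}$. We show that the online bound cannot be improved beyond logarithmic factors, and that the offline bound is false. For every $\kappa>1$, large $d$, and $n\ge C\kappa d^2$, we build a dataset of size at most $2n$ where \adpo has error $\Omega(d\sqrt{\kappa/n})$, while uniform sampling is more accurate by a factor of order $\sqrt{d/\log d}$. For every large $n$, we also build a dataset of polynomial size with $d=2$ where \adpoplus has constant error with constant probability. Rounding the estimate that \adpoplus uses for selection restores its guarantee.
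\end{abstract}

\section{Introduction}
\label{sec:introduction}

\emph{Direct preference optimization (DPO)} fits a policy to pairwise comparisons of responses \citep{rafailov23}. Comparisons are costly, so it is natural to choose them actively. \citet{kveton25} do this with a greedy D-optimal design for log-linear policies. The design depends on the unknown policy, which is replaced with a plug-in estimate. Their online algorithm \adpo computes the estimate from the labels seen so far. Their offline algorithm \adpoplus computes it from all labels in the dataset. A distinctive feature of their setting is that no prompt can be labeled twice, which they handle through a diversity constant $\kappa$.

Their analysis gives the rate $\tilde O(d\sqrt{\kappa/n})$ for the maximum logit error of both algorithms. This is $\sqrt d$ times their bound on the standard error of a single logit. They attribute the extra factor to the proof technique and suggest that a union bound over the dataset would remove it. The suggestion is plausible. Adaptive sampling can cost a factor of $\sqrt d$, but the known examples use sampling rules designed to do harm \citep{lattimore20,khamaru21,lattimore23}. Greedy D-optimal design with repeated measurements is asymptotically as good as a fixed design \citep{pronzato10,freise21}.

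We show that the picture changes when prompts cannot be repeated. The key idea is to offer the algorithm two ways of collecting the same information, which consume a scarce kind of prompt at different rates. The noise in the plug-in estimate decides between them. Once the scarce prompts run out, this decision leaves a lasting mark on the design matrix. The design is then correlated with the noise, and the learned policy is biased.

Our contributions are:
\begin{enumerate}
  \item We prove that the error of \adpo can be $\Omega(d\sqrt{\kappa/n})$ on a dataset with $N\le 2n$ (Theorem~\ref{thm:online}). This matches the upper bound jointly in $d$, $\kappa$, and $n$, up to logarithmic factors, and refutes the suggested $\sqrt{d\log N/n}$ rate. On the same dataset, uniform sampling has error $O(\sqrt{\kappa d\log d/n})$.
  \item We prove that the worst-case error of \adpoplus does not tend to zero, even when $d=2$ and $\kappa$ is arbitrarily close to $1$ (Theorem~\ref{thm:offline}). This is a counterexample to the offline half of Theorem 2 of \citet{kveton25}.
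  \item We identify the causes of both effects by adapting standard arguments. The second disappears when the plug-in estimate is rounded (Proposition~\ref{prop:upper}). The first disappears for large $n$ when prompts can be repeated (Proposition~\ref{prop:repeats}).
\end{enumerate}

Section~\ref{sec:background} recalls the model and algorithms, and Section~\ref{sec:setting} lists the assumptions. We describe our datasets in Section~\ref{sec:constructions}, state the results in Section~\ref{sec:analysis}, and conclude in Section~\ref{sec:conclusions}. Appendix~\ref{sec:proofs} has the proofs and Appendix~\ref{sec:related} discusses earlier work.

\section{Background}
\label{sec:background}

We write $\mu(v)=1/(1+e^{-v})$ and $\dot\mu(v)=\mu(v)(1-\mu(v))=1/(4\cosh^2(v/2))$. The Euclidean norm is $\|v\|$, and $\|v\|_A^2=v\T Av$.

\subsection{Log-Linear DPO}

A data point $i\in[N]$ is a prompt with two responses. For log-linear policies, it is summarized by the difference $\phi_i\in\mathbb R^d$ of the feature vectors of the responses and by the log ratio $b_i$ of their probabilities under the reference policy. Policy $\theta$ prefers the first response with probability
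\[
  \mu_i(\theta)=\mu(\beta(\phi_i\T\theta-b_i)),
\]
where $\beta>0$ is the DPO regularizer. Given labels $s_i\in\{0,1\}$ on a set $\cS$, DPO minimizes
\[
  \cL(\theta;\cS)=-\sum_{i\in\cS}\big[s_i\log\mu_i(\theta)+(1-s_i)\log(1-\mu_i(\theta))\big]
\]
over $\theta\in\Theta$. The loss is convex and its gradient is $\beta\sum_{i\in\cS}(\mu_i(\theta)-s_i)\phi_i$.

\subsection{Greedy Selection}

Both algorithms start from $\cS_0=\emptyset$ and $H_0=\gamma I$, where $\gamma>0$. In round $t$, they take a plug-in estimate $\tilde\theta_t$, form $v_{t,i}=\beta\sqrt{\mu_i(\tilde\theta_t)(1-\mu_i(\tilde\theta_t))}\,\phi_i$, and set
\[
  I_t=\arg\max_{i\notin\cS_{t-1}} v_{t,i}\T H_{t-1}^{-1}v_{t,i},\qquad
  H_t=H_{t-1}+v_{t,I_t}v_{t,I_t}\T,\qquad
  \cS_t=\cS_{t-1}\cup\{I_t\}.
\]
We call the maximized quantity the \emph{score} of $i$, and break ties by the smallest index. In \adpo, $\tilde\theta_t$ minimizes $\cL(\cdot;\cS_{t-1})$. In \adpoplus, it is one minimizer of $\cL(\cdot;[N])$, used in all rounds. The learned policy $\hat\theta_n$ minimizes $\cL(\cdot;\cS_n)$. Our results hold for any choice among multiple minimizers.

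\section{Setting}
\label{sec:setting}

We work in the model of \citet{kveton25}. The labels are independent, with $s_i\sim\mathrm{Ber}(\mu_i(\theta_*))$. The \emph{maximum logit error} is
\[
  \cE(\hat\theta_n,\theta_*)=\beta\max_{i\in[N]}|\phi_i\T(\hat\theta_n-\theta_*)|.
\]

\begin{assumption}[Boundedness]
\label{ass:bounded}
The set $\Theta$ is the closed unit ball, $\theta_*\in\Theta$, and all data points have $\|\phi_i\|\le1$ and $|b_i|\le1$.
\end{assumption}

As in their analysis, the $b_i$ are otherwise arbitrary. Their design matrix assumption follows, since $\beta^2\mu_i(\theta)(1-\mu_i(\theta))$ lies between $c_{\min}=\beta^2\dot\mu(2\beta)$ and $c_{\max}=\beta^2/4$.

\begin{assumption}[Diversity]
\label{ass:diverse}
In every round, the score of every data point, including those already selected, is at most $\kappa$ times the score of $I_t$.
\end{assumption}

We treat $\beta$ and $\gamma$ as arbitrary fixed constants. Our datasets satisfy Assumption~\ref{ass:diverse} for every realization of the labels.

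\section{Constructions}
\label{sec:constructions}

\subsection{A Dataset for Online Feedback}
\label{sec:online dataset}

Let $\eps>0$ be a small constant, $\theta_*=0$, and
\[
  J=\lfloor d/2\rfloor,\qquad
  m=\Big\lfloor\frac{n}{(2+4\eps)J}\Big\rfloor,\qquad
  k=\lfloor\eps m\rfloor,\qquad
  R=\frac{\eps^2}{\sqrt\kappa}.
\]
We split the first $2J$ coordinates into $J$ \emph{blocks}, where block $j$ has basis vectors $e_j$ and $f_j$. The feature vectors are $\phi_i=Ra_i/\beta$. Each block contains the following data points.
\begin{center}
\begin{tabular}{llcl}
\toprule
Type & $a_i$ & $b_i$ & Copies\\
\midrule
Pilot & $\sqrt{1+\eps}\,e_j$ and $\sqrt{1+\eps}\,f_j$ & $0$ & $m$ each\\
$X$ & $\cosh(\beta/2)\,e_j$ & $1$ & $7k$\\
$Y$ & $f_j$ & $0$ & $k$\\
$Z_\pm$ & $(\sqrt3\,e_j\pm f_j)/2$ & $0$ & $7k$ each\\
\bottomrule
\end{tabular}
\end{center}
We call $X$, $Y$, and $Z_\pm$ the \emph{main} types. There is one more data point, the \emph{probe}, with $a_i=\sqrt{\kappa/(2J)}\sum_je_j$ and $b_i=0$. Thus $N=J(2m+22k)+1\le2n$.

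\adpo selects all pilots first. It can then keep a block balanced either with the pair $\{X,Y\}$ or with the triple $\{Y,Z_+,Z_-\}$. The two options are equally informative at $\theta_*$. Only the weight of $X$ has a nonzero derivative there, so the sign of the estimation error along $e_j$ picks the option. The pair spends $Y$ in every second step and the triple spends it in every third. The two cases therefore end with different design matrices. The estimate along $e_j$ is shrunk more when its error is positive, and the probe adds up the resulting biases over all blocks.

\subsection{A Dataset for Offline Feedback}
\label{sec:offline dataset}

Let $d=2$, $\theta_*=(1,0)$, and
\begin{equation}
  \phi_i=(1-\eta^2c_i,\ \eta y_i),\qquad b_i=1-\tau,
  \label{eq:offline dataset}
\end{equation}
where $\tau>0$ is tiny and $\eta>0$ is much smaller still. All data points are nearly identical, and all labels are nearly fair coins.

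The second coordinate of the full-data estimate is approximately proportional to $\sum_i\sigma_iy_i/\sum_i\sigma_i$, where $\sigma_i=2s_i-1$. We put the $y_i$ on widely separated scales, so that the numerator stores information on the labels in its digits. We choose the $c_i$ so that the greedy rule reads these digits one at a time, with the off-diagonal entry of $H_t$ as its memory. The digits steer the selection toward label $0$. The main obstacle is the random denominator, which has to be recovered along with the digits. The exact parameters are in Appendix~\ref{sec:offline proof}.

\section{Analysis}
\label{sec:analysis}

\subsection{Main Results}

\begin{theorem}
\label{thm:online}
For any $\beta,\gamma>0$ and $\kappa_0>1$, there exist $\eps,c,C>0$ with the following property. Let $d\ge C$, $\kappa\ge\kappa_0$, and $n\ge C\kappa d^2$. Then the dataset in Section~\ref{sec:online dataset} satisfies Assumptions~\ref{ass:bounded} and~\ref{ass:diverse} under \adpo, and each of the following holds with probability at least $1-C/d$:
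\begin{align*}
  \text{under \adpo,}\qquad & \cE(\hat\theta_n,\theta_*)\ge c\,d\sqrt{\kappa/n}\,;\\
  \text{for a uniformly random $\cS_n$,}\qquad & \cE(\hat\theta_n,\theta_*)\le C\sqrt{\kappa d\log(d)/n}\,.
\end{align*}
\end{theorem}

The range of $n$ is the largest possible up to the constant, because the error never exceeds $2\beta$.

The proof follows \adpo at two resolutions. A deterministic argument shows that the relevant part of the final design in block $j$ is governed by the number of selected points of type $X$ (Lemma~\ref{lem:counts}). A finer argument shows that, in most blocks, this number is close to $k$ if the pilot noise along $e_j$ is positive, and close to $0$ otherwise (Lemma~\ref{lem:sign}). Each block then contributes a bias of order $m^{-1/2}$, and the probe turns these biases into a logit error of order $\sqrt{\kappa J/m}$.

\begin{theorem}
\label{thm:offline}
Fix $\beta,\gamma>0$ and $\kappa>1$. For every sufficiently large $n$, there is a dataset with $d=2$ and $N\le n^5$ that satisfies Assumptions~\ref{ass:bounded} and~\ref{ass:diverse} under both algorithms, and on which \adpoplus has
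\[
  \cE(\hat\theta_n,\theta_*)\ge\min\{\beta,1/13\}
\]
with probability at least $2/5$.
\end{theorem}

The next two claims put the theorems in context. The first is the upper bound of \citet{kveton25}, with the dependence of $\cS_n$ on the labels taken into account. Its proof follows their outline.

\begin{proposition}
\label{prop:upper}
Consider \adpo and let $M=1$, or consider \adpoplus with any plug-in estimate in $\Theta$ for which $\cS_n$ takes at most $M$ values as the labels vary. Under Assumptions~\ref{ass:bounded} and~\ref{ass:diverse}, with probability at least $1-\delta$,
\[
  \cE(\hat\theta_n,\theta_*)\le C\sqrt{\frac{\kappa d\log(1+n)}{n}\Big(d\log(1+n)+\log\frac M\delta\Big)},
\]
where $C$ depends only on $\beta$ and $\gamma$. If $d=1$, the original \adpoplus has $M\le3N^2$.
\end{proposition}

The second is a version of the results of \citet{pronzato10} and \citet{freise21} for \adpo.

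\begin{proposition}
\label{prop:repeats}
Fix finitely many pairs $(\phi_i,b_i)$ that satisfy Assumption~\ref{ass:bounded} and whose features span $\mathbb R^d$. Let $\|\theta_*\|<1$, and let \adpo have unlimited copies of each pair. Then each $\sqrt n\,\phi_i\T(\hat\theta_n-\theta_*)$ converges in distribution to a centered Gaussian with variance at most $d/c_{\min}$.
\end{proposition}

\subsection{Discussion}

\textbf{Online feedback.} Theorem~\ref{thm:online} and Proposition~\ref{prop:upper} show that the worst-case error of \adpo is $\tilde\Theta(d\sqrt{\kappa/n})$, even when $N\le2n$. The union bound proposed in Section 5.2 of \citet{kveton25} needs a design that is independent of the noise, and the theorem shows that its conclusion fails for \adpo. The loss is due to the selection rule. Uniform sampling avoids it with the same estimator, and the constraint $\theta\in\Theta$ is inactive at $\hat\theta_n$ on the event in our proof.

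The distinct data points in our dataset do not depend on $n$, and there are $3d+1$ of them for even $d$. With unlimited copies, Proposition~\ref{prop:repeats} gives \adpo an error of $O(\sqrt{d\log(d)/n})$ for large $n$. With limited copies, the error is $\Omega(d/\sqrt n)$ for all large $n$, already at $\kappa=1.01$. So a value of $\kappa$ close to $1$ does not make the two settings alike.

\textbf{Offline feedback.} The concentration argument of \citet{kveton25} requires each point to be chosen before its label is used. \adpoplus violates this, and Theorem~\ref{thm:offline} shows that no other argument can give the stated bound. On the same dataset, \adpo has error $\tilde O(1/\sqrt n)$ by Proposition~\ref{prop:upper}. The dimension $d=2$ is the smallest where a counterexample of polynomial size exists.

The counterexample relies on exact arithmetic, and this is unavoidable. If the plug-in estimate is rounded toward zero to $B\ge1$ binary places, then $M\le2^{(B+2)d}$ and the error is $\tilde O(d\sqrt{\kappa B/n})$. Theorem~\ref{thm:offline} is therefore a statement about the algorithm as analyzed, and does not predict failure in floating-point arithmetic.

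\section{Conclusions}
\label{sec:conclusions}

We determine the worst-case behavior of greedy active DPO when each prompt is used at most once. The online rate $d\sqrt{\kappa/n}$ is tight up to logarithmic factors, and active selection can lose a factor of order $\sqrt{d/\log d}$ to uniform sampling. The offline guarantee fails as stated, and holds once the plug-in estimate is rounded.

Our lower bounds concern the two algorithms followed by DPO, and are not minimax bounds over all methods. In particular, we do not rule out that a debiased estimator does better on the data collected by \adpo. We also do not analyze the subsampling and infrequent refitting used in the experiments of \citet{kveton25}, and we make no attempt to optimize the constants.

\appendix

\section{Proofs and Supporting Lemmas}
\label{sec:proofs}

Symbols introduced in a subsection are local to it.

\subsection{Proof of Theorem~\ref{thm:online}}

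We first fix $\eps$ small in terms of $\beta,\gamma,\kappa_0$, and then take $C$ large. Since $n\ge C\kappa d^2$, the ratio $m/(\kappa J)$ is as large as we wish in terms of $\eps$. In this proof, $O(\cdot)$ hides constants that depend on $\beta$ and $\gamma$ but \emph{not on $\eps$}. For matrices, it refers to the operator norm. If $d$ is odd, the last coordinate affects neither the loss nor the scores, and we drop it.

Let $\vt=R\theta$. The logits are $a_i\T\vt-\beta b_i$ and the constraint is $\|\vt\|\le R$. Define the direction $u_i=a_i/\|a_i\|$ and the weight
\[
  \omega_i(\vt)=4\|a_i\|^2\dot\mu(a_i\T\vt-\beta b_i)=\frac{\|a_i\|^2}{\cosh^2((a_i\T\vt-\beta b_i)/2)}.
\]
Then $\omega_i(0)$ equals $1+\eps$ for pilots, $1$ for main points, and $\kappa/2$ for the probe. We have $R\|a_i\|=O(\eps^2)$, which gives Assumption~\ref{ass:bounded}. Since $|(\log\dot\mu)'|\le1$, it also gives
\begin{equation}
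  \omega_i(\vt)=\omega_i(0)(1+O(\eps^2))\qquad\text{for all }\|\vt\|\le R.
  \label{eq:weights}
\end{equation}

We suppress the round index. The score of $i$ is $\omega_iu_i\T A^{-1}u_i$, where $\omega_i$ is evaluated at the current estimate and
\[
  A=\frac{4H}{R^2}=\Gamma I+\sum_{i\in\cS}\omega_i'u_iu_i\T,\qquad \Gamma=\frac{4\gamma\kappa}{\eps^4}\le\eps^2m.
\]
Here $\omega_i'$ is the weight at the time when $i$ was selected. Let $D$ be $A$ without the term of the probe. It is block diagonal, with $2\times2$ blocks $D_j$. The omitted term has norm $O(\kappa)=O(\eps^4\Gamma)$, so
\begin{equation}
  \text{score of } i=\omega_i(0)\,u_i\T D^{-1}u_i\,(1+O(\eps^2)).
  \label{eq:score}
\end{equation}

Let $h=(1+\eps)m$, and let $B_j$ be the sum of $u_iu_i\T$ over the selected main points of block $j$. Note that $\|B_j\|\le22k=O(\eps m)$. The \emph{main phase} starts when the last pilot has been selected. By \eqref{eq:weights}, in this phase
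\begin{equation}
  D_j=hI+B_j+O(\eps^2m).
  \label{eq:design}
\end{equation}

\begin{lemma}
\label{lem:pilots}
For all labels, \adpo selects every pilot before any main point, and Assumption~\ref{ass:diverse} holds.
\end{lemma}
\begin{proof}
Suppose that no main point has been selected. Let $n_l$ be the number of selected pilots along coordinate $l$, and let $\delta_l=\Gamma+(1+\eps)n_l$. Then $D$ is diagonal, with $D_{ll}=\delta_l(1+O(\eps^2))$. If $n_{l'}<n_l$, a pilot along $l'$ was available when a pilot along $l$ was last selected. By \eqref{eq:score}, $\delta_l\le(1+O(\eps^2))\delta_{l'}$ just before that selection. Since then, $\delta_l$ has grown by a factor of $1+O(1/\Gamma)$ and $\delta_{l'}$ has not decreased. So all diagonal entries of $D$ agree up to a factor of $1+O(\eps^2)$. Any remaining pilot thus beats all main points by a factor of $(1+\eps)(1-O(\eps^2))>1$.

This argument and \eqref{eq:design} show that $D$ is a multiple of $I+O(\eps)$ in every round. A point other than the probe is always available. Hence no score exceeds that of $I_t$ by a factor larger than $\max\{1,\kappa/2\}(1+O(\eps))\le\kappa$.
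\end{proof}

We write $P\lesssim Q$ for $P\le Q+O(\eps k)$, and $P\approx Q$ if this holds in both directions. Within a block, let $x,y,z_+,z_-$ count the selected points of the four main types, and let $z=z_++z_-$. We add the subscript $j$ when needed.

\begin{lemma}
\label{lem:counts}
For all labels, the following holds in every block.
\begin{enumerate}
  \item[(a)] Types $X$ and $Z_\pm$ never run out, and type $Y$ does.
  \item[(b)] When $Y$ runs out, $x+z/2\approx k$. After that, $x$ grows by $O(\eps k)$.
  \item[(c)] After round $n$, $(B_j)_{12}\approx0$ and $(B_j)_{11}\approx B_0+x_j/10$, where $B_0=O(k)$ is a random number shared by all blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $u_i\T B_ju_i$ the \emph{load} of a main point $i$ in block $j$. By \eqref{eq:score} and \eqref{eq:design}, its score is $h^{-1}(1-\text{load}/h+O(\eps^2))$. Therefore, a main point is selected only if its load is $\lesssim$ the load of every available main point in every block.

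Let $T=x+y+z$. We consider the rounds up to and including the first one in which some block reaches $T=7k$, or all rounds if there is none. Types $X$ and $Z_\pm$ are available in these rounds. The loads are
\[
  X:\ x+\tfrac34z,\qquad Y:\ y+\tfrac14z,\qquad Z_\pm:\ \tfrac34x+\tfrac14y+z_\pm+\tfrac14z_\mp.
\]
Type $Z_\pm$ is selected only if $z_\pm\lesssim z_\mp$, so $z_+\approx z_-$ at all times. Define
\[
  L=\tfrac34x+\tfrac14y+\tfrac58z,\qquad \Delta=x-y+\tfrac12z.
\]
The loads of $X$ and $Y$ are $L+\Delta/4$ and $L-3\Delta/4$, and those of $Z_\pm$ are $\approx L$. So $X$ is selected only if $\Delta\lesssim0$, and $Y$ only if $\Delta\gtrsim0$. While $Y$ is available, $Z_\pm$ is selected only if $\Delta\lesssim0$. Selecting $Y$ lowers $\Delta$ by $1$, selecting $X$ raises it by $1$, and selecting $Z_\pm$ raises it by $1/2$. Hence $\Delta\gtrsim0$ at all times, and $\Delta\approx0$ up to and including the moment when $Y$ runs out. From then on $\Delta$ cannot decrease, so $X$ is selected only $O(\eps k)$ more times. This gives (b).

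It also follows that every selected main point has load $\approx L$. A block is thus chosen only if its $L$ is $\lesssim$ that of any other block. Each $L_j$ is nondecreasing and changes by at most $1$ per round. Therefore, $L_j\approx L_{j'}$ for all $j,j'$ at all times.

We have $L\le3T/4$ and $L=T/2+\Delta/4\gtrsim T/2$. The number of main points selected in $n$ rounds is $n-2mJ$ or $n-2mJ-1$, which lies between $(4k-1)J$ and $(4k+7)J$. So some block always has $T\le4k+7$. Then all blocks have $L\lesssim3k$ and $T\lesssim6k$. No block reaches $7k$, and our estimates hold for all $n$ rounds.

At the end, some block has $T\ge4k-1$, so all blocks have $L\gtrsim2k$. A block with $Y$ still available would have $\Delta\approx0$. This implies $x+z\lesssim2y$ and $L\approx T/2\lesssim3k/2$, a contradiction. This proves (a).

Finally, $(B_j)_{12}=\frac{\sqrt3}4(z_+-z_-)\approx0$. Setting $y=k$ and eliminating $z$ gives
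\[
  (B_j)_{11}=x_j+\tfrac34z_j=\tfrac65L_j-\tfrac3{10}k+\tfrac1{10}x_j.
\]
So (c) holds with $B_0=\frac65L_1-\frac3{10}k$.
\end{proof}

Now we turn to the noise. Let $\zeta_i=s_i-\mu_i(0)$. Let $G_j\in\mathbb R^2$ be the sum of $4\zeta_ia_i$ over the selected points of block $j$, and let $g_j$ be the same sum over all its pilots. The probe is not part of any block. For each main type in block $j$, take the largest norm of a partial sum of $4\zeta_ia_i$ over its copies in index order. Let $M_j$ be the sum of these four maxima. Copies are selected in index order, so $\|G_j-g_j\|\le M_j$ throughout the main phase.

The pairs $(g_j,M_j)$ are i.i.d.\ and do not depend on the run of the algorithm. We have $\mathbb E\|g_j\|^4=O(m^2)$, and $\mathbb EM_j^4=O(\eps^2m^2)$ by Doob's inequality. The coordinate $g_{j1}$ along $e_j$ is $2\sqrt{1+\eps}$ times a sum of $m$ independent uniform signs, so $\mathbb E\max\{g_{j1},0\}\ge\sqrt{m/2}$ by Khintchine's inequality. We call block $j$ \emph{good} if
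\[
  \|g_j\|\le\eps^{-1/4}\sqrt m,\qquad M_j\le\eps^{1/4}\sqrt m,\qquad |g_{j1}|\ge\eps^{1/8}\sqrt m.
\]
By Markov's inequality and the Berry--Esseen theorem, a block is bad with probability $O(\eps^{1/8})$. Let $\Omega$ be the event that $O(\eps^{1/8}J)$ blocks are bad and
\begin{gather*}
  \sum_j\|g_j\|^2=O(Jm),\qquad \sum_jM_j^2=O(\eps Jm),\qquad \sum_j\max\{g_{j1},0\}\ge\tfrac12J\sqrt m,\\
  \Big|\sum_jg_{j1}\Big|\le\eps^2J\sqrt m,\qquad \Big|\sum_jG_{j1}\Big|\le\eps^2J\sqrt m\ \text{ after round }n.
\end{gather*}
The last sum is a martingale with $n=O(Jm)$ bounded increments, because \adpo chooses each point before seeing its label. All other sums have i.i.d.\ terms. For suitable constants in the $O(\cdot)$ terms, Chebyshev's inequality gives $\mathbb P(\Omega)\ge1-C/d$.

\begin{lemma}
\label{lem:estimate}
On $\Omega$, throughout the main phase and after round $n$, the DPO estimate satisfies $\|\hat\vt\|<R$ and
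\[
  h\hat\vt_j=G_j-B_jG_j/h+O\big(\eps^2(\|G_j\|+\sqrt m)\big).
\]
\end{lemma}
\begin{proof}
By the mean value theorem, the optimality condition in block $j$ reads
\begin{equation}
  (\tilde D_j+\lambda I)\hat\vt_j=G_j+O(\sqrt{\kappa/J}).
  \label{eq:kkt}
\end{equation}
Here $\lambda\ge0$ is the multiplier of the norm constraint, the last term comes from the probe, and $\tilde D_j=\sum_i\omega_i(t_i\hat\vt)u_iu_i\T$ is a sum over the selected points of the block, with $t_i\in[0,1]$. By \eqref{eq:weights}, $\tilde D_j=hI+B_j+O(\eps^2m)$. Also $\sqrt{\kappa/J}\le\eps^2\sqrt m$. Thus $\|\hat\vt_j\|=O((\|G_j\|+\sqrt m)/m)$. On $\Omega$, this gives $\|\hat\vt\|^2=O(J/m)<\eps^4/\kappa=R^2$, so $\lambda=0$. The claim follows from $h\tilde D_j^{-1}=I-B_j/h+O(\eps^2)$.
\end{proof}

\begin{lemma}
\label{lem:sign}
On $\Omega$, a good block ends with $x_j\approx k$ if $g_{j1}>0$, and with $x_j\approx0$ if $g_{j1}<0$.
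\end{lemma}
\begin{proof}
By Lemma~\ref{lem:estimate}, a good block has $h\hat\vt_{j1}=g_{j1}+O(\eps^{1/4}\sqrt m)$ and $\|\hat\vt_j\|^2=O(\eps^{-1/2}/m)$ throughout the main phase. Let $\xi=1/(\eps m)$. The weights of $Y$ and $Z_\pm$ are at most $1$ and equal $1-O(\|\hat\vt_j\|^2)$, so they lie in $[1-\xi,1]$. The weight of $X$ is
\[
  \omega_X=1+\sinh(\beta/2)\,\hat\vt_{j1}+O(\|\hat\vt_j\|^2).
\]
Since $|\hat\vt_{j1}|\ge\eps^{1/8}/(2\sqrt m)$ and $m$ is large, $\omega_X-1$ has the sign of $g_{j1}$ and absolute value at least $\xi/\eps$.

These differences are finer than \eqref{eq:score}, so we compute the scores exactly. Write $A=D+pp\T$, where $p=0$ until the probe is selected and is fixed afterward. By the Schur complement formula, the $j$-th diagonal block of $A^{-1}$ is $F^{-1}$, where
\[
  F=D_j+\alpha e_je_j\T,\qquad \alpha=\frac{\|p_j\|^2}{1+\sum_{l\ne j}p_l\T D_l^{-1}p_l}.
\]
The number $\alpha=O(\kappa)$ is nondecreasing over time, because the $D_l$ are. Both $F_{11}$ and $F_{22}$ lie in $[m/2,2m]$. The scores, multiplied by $\det F$, are
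\[
  X:\ \omega_XF_{22},\qquad Y:\ \omega_YF_{11},\qquad
  Z_\pm:\ \omega_{Z_\pm}\Big(\tfrac34F_{22}+\tfrac14F_{11}\mp\tfrac{\sqrt3}2F_{12}\Big).
\]

\emph{Case $g_{j1}>0$.} As long as $z=0$, we have $F_{12}=0$ and
\[
  \tfrac34\omega_XF_{22}+\tfrac14\omega_YF_{11}>\tfrac34F_{22}+\tfrac14F_{11}.
\]
So one of $X$ and $Y$ strictly beats both $Z_\pm$. Hence $z=0$ until $Y$ runs out, and Lemma~\ref{lem:counts}(a,b) gives $x_j\approx k$.

\emph{Case $g_{j1}<0$.} Let $\Phi=F_{11}-F_{22}$. The better of $Z_\pm$ has a rescaled score of at least
\[
  (1-\xi)(F_{22}+\Phi/4)\ge F_{22}+\Phi/4-2/\eps.
\]
That of $Y$ is at most $F_{22}+\Phi$, and that of $X$ is at most $F_{22}-1/(2\eps^2)$. So $Y$ is selected only if $\Phi\ge-3/\eps$, and $X$ only if $\Phi<-4/\eps$.

The only event that lowers $\Phi$ is a selection of $Y$, which lowers it by at most $1$. Once $\Phi\ge-4/\eps$, this inequality therefore persists and $X$ is not selected again. Until then, $\Phi$ is nondecreasing and each selection of $X$ raises it by at least $1/2$. At the start of the main phase, $|\Phi|=O(\eps^2m)=O(\eps k)$ by \eqref{eq:design}. Hence $x_j=O(\eps k)$.
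\end{proof}

\textbf{Lower bound for \adpo.} We work on $\Omega$ after round $n$. By Lemma~\ref{lem:counts}(c),
\[
  (B_jG_j)_1/h=(B_0+x_j/10)\,g_{j1}/h+O(\eps^2\|g_j\|+\eps M_j).
\]
By Lemma~\ref{lem:sign}, $x_jg_{j1}=k\max\{g_{j1},0\}+O(\eps k\|g_j\|)$ in good blocks. In bad blocks, the same holds with error $O(k\|g_j\|)$. The Cauchy--Schwarz inequality gives
\[
  \sum_j\|g_j\|=O(J\sqrt m),\qquad \sum_jM_j=O(\eps^{1/2}J\sqrt m),\qquad \sum_{j\text{ bad}}\|g_j\|=O(\eps^{1/16}J\sqrt m).
\]
We sum the first coordinates in Lemma~\ref{lem:estimate}, use $\eps/2\le k/h\le\eps$, and get
\[
  h\sum_j\hat\vt_{j1}
  =\sum_jG_{j1}-\frac{B_0}h\sum_jg_{j1}-\frac k{10h}\sum_j\max\{g_{j1},0\}+O(\eps^{17/16}J\sqrt m)
  \le-\frac{\eps}{50}J\sqrt m.
\]
Since $m\le n/(2J)$, the logit error at the probe is at least
\[
  \sqrt{\frac\kappa{2J}}\cdot\frac{\eps J\sqrt m}{50h}\ge c\,d\sqrt{\frac\kappa n}.
\]

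\textbf{Upper bound for uniform sampling.} We have $n/N=1-O(\eps)$. By Hoeffding's inequality for sampling without replacement, at least $m/2$ pilots are selected along every coordinate, with probability $1-O(1/d)$. Condition on such an $\cS_n$. Let $W_j$ be the sum of $\omega_i(0)u_iu_i\T$ over the selected points of block $j$. Then $W_j\succeq(m/2)I$, and the $G_j$ are independent sums of $O(m)$ bounded, centered, independent terms. By Chebyshev's and Hoeffding's inequalities, with probability $1-O(1/d)$,
\[
  \sum_j\|G_j\|^2=O(Jm),\qquad \max_j\|G_j\|=O(\sqrt{m\log d}),\qquad
  \Big|\sum_j(W_j^{-1}G_j)_1\Big|=O\Big(\sqrt{\frac{J\log d}m}\Big).
\]
Equation \eqref{eq:kkt} still holds, now with $\tilde D_j\succeq(m/4)I$. As before, it gives $\|\hat\vt_j\|=O((\|G_j\|+\sqrt m)/m)$, $\|\hat\vt\|^2=O(J/m)$, and $\lambda=0$. So all points other than the probe have logit error $O(\sqrt{\log(d)/m})$.

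A second-order expansion of the optimality condition gives $W_j\hat\vt_j=G_j+O(m\|\hat\vt_j\|^2+\sqrt{\kappa/J})$. The error at the probe is thus
\[
  \sqrt{\frac\kappa J}\cdot O\Big(\sqrt{\frac{J\log d}m}+\frac Jm+\frac{\sqrt{\kappa J}}m\Big)
  =O\Big(\sqrt{\frac{\kappa\log d}m}\Big),
\]
where we use $m\ge\kappa J$. Since $m=\Theta(n/d)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:offline}}
\label{sec:offline proof}

We first find the limit of \adpoplus on \eqref{eq:offline dataset} as $\eta\to0$. We then show that the limit can perform successive nearest-neighbor rounding, and finally we choose the sets to which it rounds. Let
\[
  p=\mu(\beta\tau),\qquad \rho=1-2p,\qquad w=\beta^2p(1-p),\qquad g=-\frac{\gamma\beta\rho}{2w}>0.
\]
As $\tau\to0$, we have $p\to1/2$ and $g\to0$. We take $\tau\in(0,1)$ small enough that $2+\beta\rho>0$.

\begin{lemma}
\label{lem:limit}
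For any real numbers $y_i$ and $q_i$, there exist $c_i$ such that the following holds for all small $\eta>0$. The dataset \eqref{eq:offline dataset} satisfies Assumptions~\ref{ass:bounded} and~\ref{ass:diverse} for any plug-in estimates in $\Theta$. For labels with $\sum_i(s_i-p)>0$, let
\[
  \bar y=\frac{\sum_i(s_i-p)y_i}{\sum_i(s_i-p)},\qquad
  Q_t(i)=q_i+(t-1)y_i^2-2y_i\Big(g\bar y+\sum_{j\in\cS_{t-1}}y_j\Big).
\]
If greedy maximization of $Q_t$ over the unselected points has a unique maximizer in every round, then \adpoplus selects these maximizers.
\end{lemma}
\begin{proof}
Let $c_i=c_0+(y_i^2-wq_i/\gamma)/(2+\beta\rho)$, with $c_0$ so large that $2c_i>y_i^2$ for all $i$. Then $\|\phi_i\|\le1$ for small $\eta$. All $\phi_i$ tend to $(1,0)$, all $b_i$ are equal, and $\gamma I\preceq H_t\preceq(\gamma+nc_{\max})I$. So the ratio of any two scores in a round tends to $1$, uniformly in the plug-in estimates. This gives Assumption~\ref{ass:diverse}.

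Fix the labels and let $\tilde\theta$ minimize the full-data loss. At $\eta=0$, this loss depends only on $\theta_1$ and is strictly decreasing on $[-1,1]$, because $\sum_i(s_i-p)>0$. Its unique minimizer in $\Theta$ is $(1,0)$, so $\tilde\theta\to(1,0)$ as $\eta\to0$. The negative gradient at $\tilde\theta$ is
\[
  \beta\Big(\sum_i(s_i-p)+o(1),\ \ \eta\sum_i(s_i-p)y_i+o(\eta)\Big).
\]
It is nonzero, so $\tilde\theta$ is the unit vector in its direction. Thus $\tilde\theta_2=\eta\bar y+o(\eta)$ and
\[
  \phi_i\T\tilde\theta=\tilde\theta_1+\eta^2(y_i\bar y-c_i)+o(\eta^2).
\]
Since $(\log\dot\mu)'=1-2\mu$, the weight $\beta^2\mu_i(\tilde\theta)(1-\mu_i(\tilde\theta))$ is a common factor $w+o(1)$ times
\[
  1+\eta^2\beta\rho(y_i\bar y-c_i)+o(\eta^2).
\]

The entries of $H=H_{t-1}$ are $H_{11}=\gamma+(t-1)w+o(1)$, $H_{22}=\gamma+o(1)$, and $H_{12}=\eta w\sum_{j\in\cS_{t-1}}y_j+o(\eta)$. Therefore,
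\[
  \frac{\det H}{H_{22}}\,\phi_i\T H^{-1}\phi_i
  =1+\eta^2\Big[-2c_i+y_i^2+\frac w\gamma\Big((t-1)y_i^2-2y_i\sum_{j\in\cS_{t-1}}y_j\Big)\Big]+o(\eta^2).
\]
We multiply the last two displays. The score of $i$ is a common positive factor times
\[
  1+\eta^2\big[(w/\gamma)Q_t(i)-(2+\beta\rho)c_0\big]+o(\eta^2).
\]
The claim follows by induction on $t$. A single threshold on $\eta$ suffices, because there are finitely many label vectors.
\end{proof}

\begin{lemma}
\label{lem:rounding}
Let $z_1>0$ and $z_{t+1}\ge100z_t$. For $t\in[n]$, let $U_t\subseteq[-z_t/100,z_t/100]$ be finite and nonempty. Create one data point $(t,u)$ for each $u\in U_t$, with
\[
  y=z_t+u,\qquad q=\tfrac12z_t^2-(t-1)y^2+2y\sum_{j<t}z_j-u^2.
\]
Suppose that $r_1=-g\bar y$ satisfies $|r_1|\le z_1/100$. Let $u_t$ be the element of $U_t$ nearest to $r_t$, assumed unique, and let $r_{t+1}=r_t-u_t$. Then greedy maximization of $Q_t$ has the unique maximizer $(t,u_t)$ in each round $t$.
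\end{lemma}
\begin{proof}
We use induction on $t$. We have $|r_t|\le(z_1+\sum_{j<t}z_j)/100\le z_t/100$. For a point $(t',u)$ with $y=z_{t'}+u$,
\[
  Q_t(t',u)=\tfrac12z_{t'}^2+(t-t')y^2+2y\Big(r_t+\sum_{j<t'}z_j-\sum_{j<t}z_j\Big)-u^2.
\]
If $t'>t$, this is at most $z_{t'}^2(0.5-0.98+0.03)<0$. If $t'<t$, then $z_{t'}\le100^{-(t-t')}z_t$ and
\[
  Q_t(t',u)\le\big(0.5+1.03(t-t')\big)z_{t'}^2+0.03\,z_{t'}z_t<0.01z_t^2.
\]
If $t'=t$, it equals $\frac12z_t^2+2z_tr_t+r_t^2-(u-r_t)^2$. This exceeds $0.4z_t^2$ and is uniquely maximized at $u_t$.
\end{proof}

\textbf{Parameters.} Let
\[
  K=\lfloor n/6\rfloor,\qquad n_1=n-3K,\qquad L=\lceil n^{5/2}\rceil,\qquad M=\lceil n^{4/3}\rceil.
\]
For a base $P$ fixed below, define the place values
\[
  \lambda_t=P^t\ \ (t\le n_1),\qquad \alpha_k=P^{n_1+K+1-k}\ \ (k\in[K]),\qquad \lambda_t=P^{t+K}\ \ (t>n_1).
\]
Together they run through $P,P^2,\dots,P^{n+K}$. Let
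\[
  \mathcal U(a,b)=\{-g\,a\,x/l:\ x\in\mathbb Z,\ |x|\le b,\ l\in[L]\}.
\]
Distinct elements of this set differ by at least $ga/L^2$. We set $U_t=\mathcal U(\lambda_{n+1-t},M)$ for $t\le3K$, and $U_t=\{0\}$ for $3K<t\le n_1$.

The remaining rounds form $K$ \emph{stages} of three rounds. Stage $k$ starts in round $t=n_1+3k-2$. With $\nu_k=g\alpha_k/L$, it uses
\[
  U_t=\{\nu_k\pm\alpha_k\},\qquad U_{t+1}=\{-\nu_k\pm\alpha_k\},\qquad U_{t+2}=\mathcal U(\alpha_k,6).
\]
We set $z_t=\lambda_t+2\alpha_k$ in the first round of stage $k$, and $z_t=\lambda_t$ in all other rounds.

The sizes $|U_t|$ do not depend on $g$ or $P$. So $N=\sum_t|U_t|$ is already determined, and $n\le N\le n(2M+1)L=O(n^{29/6})$. In particular, $N\le n^5$ for large $n$, and $N=o(L^2)$. We now fix $P=1000NL^2$. For small $\tau$, the sets $U_t$ and the numbers $z_t$ satisfy the conditions of Lemma~\ref{lem:rounding}. The order of choices is $n$, then $\tau$, then $\eta$.

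\textbf{Digits.} Let $\sigma_i=2s_i-1$ and $\ell=\sum_i\sigma_i$. Let $C_t$ be the sum of $\sigma_i$ over the points $(t,u)$ with $u\in U_t$. In stage $k$, let $\sigma^{1\pm}_k$ and $\sigma^{2\pm}_k$ be the signs of the points $(t,\nu_k\pm\alpha_k)$ and $(t+1,-\nu_k\pm\alpha_k)$. Define
\[
  D_k=3\sigma_k^{1+}+W_k,\qquad W_k=\sigma_k^{1-}+\sigma_k^{2+}-\sigma_k^{2-}.
\]
Then $D_k$ is even and $|D_k|\le6$. As $\tau\to0$,
\[
  \sum_i\sigma_iy_i\to\sum_t\lambda_tC_t+\sum_k\alpha_kD_k=\sum_{j=1}^{n+K}\delta_jP^j.
\]
The integer digits satisfy $|\delta_j|\le N$. From the most significant one down, they are
\[
  C_n,\dots,C_{n_1+1},\quad D_1,\dots,D_K,\quad C_{n_1},\dots,C_1.
\]

Let $\Omega$ be the set of label vectors with $1\le\ell\le L$ and $|C_t|\le M$ for all $t>n_1$. On $\Omega$ and for small $\tau$, we have $\sum_i(s_i-p)>0$, $|r_1|\le z_1/100$, and
\[
  r_1=-g\Big(\frac1\ell\sum_{j=1}^{n+K}\delta_jP^j+e\Big)\qquad\text{for some }|e|\le1.
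\]

\textbf{The selected points.} Suppose that all digits above place $j$ have been removed, which means that $r_t=-g(\ell^{-1}\sum_{i\le j}\delta_iP^i+e)$. Then
\begin{equation}
  \big|r_t+gP^j\delta_j/\ell\big|\le g(2NP^{j-1}+1)<\frac{gP^j}{2L^2}.
  \label{eq:digit}
\end{equation}
If $|\delta_j|\le b$, the unique nearest element of $\mathcal U(P^j,b)$ is thus $-gP^j\delta_j/\ell$. Subtracting it removes digit $j$ exactly. So on $\Omega$, the first $3K$ rounds remove $C_n,\dots,C_{n_1+1}$. The other rounds up to $n_1$ leave the residual unchanged.

At the start of stage $k$, the leading digit is $D_k$ by induction. By \eqref{eq:digit}, $r_t>\nu_k$ if $D_k\le-2$, and $r_t<\nu_k$ if $D_k\ge0$. The first round therefore selects $\nu_k+\alpha_k$ if $D_k<0$, and $\nu_k-\alpha_k$ otherwise. For small $\tau$, we have $|r_t|<\alpha_k$. Then the second round selects $u_{t+1}=-u_t$ and restores the residual. The third round removes $D_k$, which completes the induction. All nearest elements are unique, so Lemmas~\ref{lem:limit} and~\ref{lem:rounding} show that \adpoplus makes exactly these choices.

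\textbf{The selected labels.} First let the $\sigma_i$ be independent uniform signs. Symmetry, $\mathbb P(\ell=0)=O(N^{-1/2})$, and $N=o(L^2)$ give $\mathbb P(1\le\ell\le L)=1/2-o(1)$. For $t>n_1$, we have $|U_t|\le13L$, so $\mathbb P(|C_t|>M)\le2\exp(-M^2/(26L))$. Since $M^2/L=\Theta(n^{1/6})$, we get $\mathbb P(\Omega)=1/2-o(1)$.

On $\Omega$, the two signs selected in the first two rounds of stage $k$ add up to
\[
  V_k=\sigma_k^{1-}+\sigma_k^{2+}+\mathbf 1\{D_k<0\}(\sigma_k^{1+}-W_k).
\]
This formula defines bounded i.i.d.\ variables on the whole probability space. The event $D_k<0$ means that $\sigma_k^{1+}=-1$ and $W_k<3$. Hence
\[
  \mathbb EV_k=\tfrac12\,\mathbb E\big[(-1-W_k)\mathbf 1\{W_k<3\}\big]=\tfrac12\big(-1+\tfrac48\big)=-\tfrac14,
\]
and $\sum_kV_k=-n/24+O(n^{2/3})$ with probability $1-o(1)$.

The other selected points depend on $\ell$, so we take a union bound over its value $l\in[L]$. For fixed $l$, the points $-g\alpha_kD_k/l$ of the third rounds are determined by the signs $\sigma_k^{1\pm},\sigma_k^{2\pm}$. Given these signs, their own signs are independent and uniform. Similarly, the points of the rounds $t\le n_1$ are determined by the labels that belong to the later rounds, where we use $u=0$ for a digit that exceeds $M$ in absolute value. By Hoeffding's inequality, both sums of signs are at most $n^{2/3}$ in absolute value for all $l\in[L]$, with probability $1-o(1)$.

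So with probability $1/2-o(1)$, the labels are in $\Omega$ and the mean $\bar\sigma$ of the selected signs is at most $-1/25$. The true labels have means $\mu(\beta(\tau-\eta^2c_i))$. For small $\tau$ and then small $\eta$, their law is within $0.01$ of uniform in total variation. The event thus has probability at least $2/5$ for large $n$.

\textbf{The error.} Fix labels in this event. As $\eta\to0$, $\cL(\theta;\cS_n)$ converges uniformly on $\Theta$ to a strictly convex function of $\theta_1$. Its minimizer on $[-1,1]$ is
\[
  \max\Big\{-1,\ 1-\tau+\frac2\beta\operatorname{artanh}\bar\sigma\Big\}\le\max\Big\{-1,\ 1-\frac2{25\beta}\Big\}.
\]
Hence $\liminf_{\eta\to0}\cE(\hat\theta_n,\theta_*)\ge\min\{2\beta,2/25\}>\min\{\beta,1/13\}$. There are finitely many label vectors, so one small $\eta$ works for all of them. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $V=I+\sum_{i\in\cS_n}\phi_i\phi_i\T$, $G=\sum_{i\in\cS_n}(s_i-\mu_i(\theta_*))\phi_i$, and $\Delta=\hat\theta_n-\theta_*$. The Hessian of the loss dominates $c_{\min}(V-I)$ on $\Theta$. So the optimality of $\hat\theta_n$ gives $\frac12c_{\min}\Delta\T(V-I)\Delta\le\beta G\T\Delta$. Since $\|\Delta\|\le2$,
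\[
  \|\Delta\|_V\le2+\frac{2\beta}{c_{\min}}\|G\|_{V^{-1}}.
\]
If the features are predictable and the noise is conditionally $\frac12$-sub-Gaussian, Theorem 1 of \citet{abbasi11} gives $\|G\|_{V^{-1}}^2\le\frac12\log(\det(V)^{1/2}/\delta)$ with probability at least $1-\delta$. This applies to \adpo directly. In the offline case, we apply it to each of the $M$ fixed sets, with $\delta/M$ in place of $\delta$. As $\det V\le(1+n)^d$, we get $\|\Delta\|_V^2=O(d\log(1+n)+\log(M/\delta))$.

Let $a_t\le c_{\max}/\gamma$ be the score of $I_t$. Assumption~\ref{ass:diverse} and $H_n\succeq H_{t-1}$ give $c_{\min}\phi_i\T H_n^{-1}\phi_i\le\kappa a_t$ for all $i$ and $t$. Moreover,
\[
  \sum_ta_t=O\Big(\sum_t\log(1+a_t)\Big)=O\big(\log\det(H_n/\gamma)\big)=O(d\log(1+n)).
\]
Since $H_n\preceq\max\{\gamma,c_{\max}\}V$, we get $\|\phi_i\|_{V^{-1}}^2=O(\kappa d\log(1+n)/n)$. The bound follows from $|\phi_i\T\Delta|\le\|\phi_i\|_{V^{-1}}\|\Delta\|_V$.

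If $d=1$, \adpoplus selects the $n$ largest values of $\phi_i^2\dot\mu(\beta(\phi_i\tilde\theta-b_i))$. The comparison of $i$ and $j$ is decided by the sign of
\[
  |\phi_i|\cosh(\beta(\phi_j\tilde\theta-b_j)/2)-|\phi_j|\cosh(\beta(\phi_i\tilde\theta-b_i)/2).
\]
This is a combination of at most four real exponentials in $\tilde\theta$, so it vanishes identically or has at most three zeros. The zeros cut the line into at most $6\binom N2+1\le3N^2$ points and intervals, and $\cS_n$ is constant on each of them. \qed

\subsection{Proof of Proposition~\ref{prop:repeats}}

Here $\kappa=1$. Proposition~\ref{prop:upper} with $\delta=t^{-2}$ and the Borel--Cantelli lemma give $\hat\theta_t\to\theta_*$ almost surely. Let $w_i=\beta^2\mu_i(\theta_*)(1-\mu_i(\theta_*))$. Let $M_*$ be the unique matrix of largest determinant in the convex hull of the $w_i\phi_i\phi_i\T$. Write $\psi=\det(M_*)^{1/d}$ and $\Psi_t=\det(H_t)^{1/d}$.

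The largest score in round $t+1$ is at least $(1-o(1))\operatorname{tr}(H_t^{-1}M_*)\ge(1-o(1))d\psi/\Psi_t$, by the inequality of arithmetic and geometric means. Hence
\[
  \Psi_{t+1}\ge\Psi_t\big(1+(1-o(1))d\psi/\Psi_t\big)^{1/d}.
\]
This forces $\Psi_t\to\infty$ and then $\Psi_{t+1}-\Psi_t\ge(1-o(1))\psi$. Every limit point of $H_t/t$ lies in the convex hull above, so $H_t/t\to M_*$.

For large $n$, $\hat\theta_n$ is interior and $n(M_*+o(1))(\hat\theta_n-\theta_*)=\beta\sum_{i\in\cS_n}(s_i-\mu_i(\theta_*))\phi_i$. The right side is a martingale with bounded increments and predictable covariance $n(M_*+o(1))$. By the martingale central limit theorem, $\sqrt n(\hat\theta_n-\theta_*)$ converges to $\mathcal N(0,M_*^{-1})$. Finally, the first-order optimality condition for $M_*$ is $w_i\phi_i\T M_*^{-1}\phi_i\le d$ \citep{kiefer60}. \qed

\section{Related Work}
\label{sec:related}

\subsection{Active Preference Learning}

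The algorithms, the error measure, and the diversity assumption are due to \citet{kveton25}. We know of no earlier lower bound on the logit error of either algorithm. \citet{das24} analyze a similar greedy rule with repeated queries.

\citet{zhao26} give instance-dependent label complexity bounds for classifying preferences. Their design-based algorithm collects fresh labels for its final fit, because their confidence intervals require a non-adaptive design. Theorem~\ref{thm:online} shows that reusing adaptively collected labels can have a real cost.

\citet{oh26} find empirically that random selection is hard to beat in online DPO. They study different acquisition rules, and we do not claim that our mechanism explains their findings.

\subsection{Estimation from Adaptive Data}

\citet{lai82} prove asymptotic normality of least squares when the design matrix stabilizes. \citet{pronzato10} and \citet{freise21} establish asymptotic optimality and normality for plug-in greedy D-optimal design with repeated measurements. Proposition~\ref{prop:repeats} follows their approach. Our online dataset is built so that the design matrix does not stabilize.

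A loss of $\sqrt d$ in a single direction is known for specially constructed adaptive rules. See the exercises in Chapter 20 of \citet{lattimore20} and Appendix C of \citet{chandak26} for least squares, and \citet{khamaru21} and \citet{lattimore23} for bounds that apply to all estimators. \citet{lin23} relate the loss to the number of adaptive coordinates. We borrow from this literature the idea of adding up many small biases of the same sign, which is also reminiscent of \citet{neyman48}. The bias within one block resembles the negative bias of sample means in bandits \citep{nie18}.

These lower bounds are free to choose the sampling rule. In our case the rule is given, it tries to balance the design, and only the dataset can be chosen. The new ingredient is the use of a scarce data type to turn a vanishing error in the plug-in estimate into a non-vanishing change of the design.

\subsection{Selection with Known Labels}

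\citet{ma18} and \citet{borodow26} study selectors that use labels deliberately to improve the fitted model. Theorem~\ref{thm:offline} concerns a selector that sees the labels only through a two-dimensional estimate and is harmed by them.

It is a familiar concern in adaptive data analysis that the low-order digits of a statistic can reveal the sample. Our repair by rounding is the description length argument of \citet{dwork15}. The residual dynamics in Lemma~\ref{lem:rounding} resemble herding \citep{welling09}. Our contribution is to show that maximum likelihood can do the encoding and greedy D-optimal design can do the decoding, with no change to either.

\end{document}
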